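# AN INERTIAL EXTRAGRADIENT ALGORITHM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS, WITH A CONDITION ON THE INTEGRATION TIMES THAT NO DETERMINISTIC METHOD CAN WEAKEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a common solution, assumed to exist, of a variational inequality and the fixed point problem of a nonexpansive semigroup $\{S(t)\}$ on a real Hilbert space. The operator is pseudomonotone, is uniformly continuous on bounded sets, and satisfies a closedness condition weaker than sequential weak continuity. Our algorithm has no line search, and its $n$-th iteration uses one mean of the semigroup over $[0,s_n]$. With suitable parameters it converges strongly whenever $\sum s_n=\infty$. It does so for arbitrary $s_n>0$ if all orbits are Lipschitz, in particular in finite dimension. Conversely, if the space is infinite-dimensional and $\sum s_n<\infty$, then no deterministic method converges, even weakly, to a solution of every such problem. For single evaluations $S(s_n)$ at bounded times, the corresponding exact condition in infinite dimension is $\sum \operatorname{dist}(s_n,\tau\mathbb Z)=\infty$ for every $\tau>0$.

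**Keywords.** Inertial extragradient algorithm; Integration time; Nonexpansive semigroup; Resisting oracle; Variational inequality.

**2020 Mathematics Subject Classification.** 47H20, 47J20, 47J25, 65K15.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $B:H\to H$ an operator. We write $VI(C,B)$ for the set of points $x^*\in C$ satisfying
$$\langle Bx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Let $\Gamma=\{S(t):t\ge0\}$ be a nonexpansive semigroup on $H$. Thus each $S(t)$ is nonexpansive, $S(0)=I$, $S(s+t)=S(s)S(t)$, and each orbit $t\mapsto S(t)x$ is continuous. With $\operatorname{Fix}(\Gamma)$ denoting its set of common fixed points, our problem is to
$$\text{find } x^*\in\Omega:=VI(C,B)\cap\operatorname{Fix}(\Gamma).\tag{1.2}$$

Most algorithms for (1.2) use the means $M_sx=\frac1s\int_0^sS(t)x\,dt$ with times $s_n\to\infty$, following Shimizu and Takahashi [17]. Recently, Bnouhachem [2] combined these means with inertia, the projection and contraction method [9], a half-space projection [7], viscosity [12], and non-monotone step sizes [10]:
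$$\begin{cases}a_n=x_n+\theta_n(x_n-x_{n-1}),\quad z_n=P_C[a_n-\lambda_nBa_n],\\ u_n=P_{Q_n}[a_n-\gamma\zeta_nd_n],\\ v_n=\mu_nu_n+(1-\mu_n)M_{s_n}u_n,\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\delta_nv_n.\end{cases}\tag{1.3}$$
Here $g$ is a contraction, $Q_n$ and $d_n$ are as in Algorithm 3.1 below, and $\zeta_n=\langle a_n-z_n,d_n\rangle/\|d_n\|^2$. For a pseudomonotone, uniformly continuous and sequentially weakly continuous $B$, Theorem 4.1 of [2] asserts strong convergence to $\tilde x=P_\Omega[g(\tilde x)]$.

That theorem is stated for arbitrary $s_n>0$, but its proof uses [2, Lemma 2.5], which needs $s_n\to\infty$. Some restriction is unavoidable: Example 5.1 shows that (1.3) fails in $\mathbb R^2$ whenever $\sum s_n^2<\infty$. Moreover, the lower bound for $\lambda_n$ in [2, Lemma 3.2] uses a constant that may depend on $n$ if $B$ is not Lipschitz. Vanishing step sizes have been analyzed by Wang, Liu and Yang [21] for Tseng's method, without viscosity or a semigroup.

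For the fixed point problem alone, other times are known to work. Suzuki [18] proved strong convergence of the implicit scheme
$$x_n=\alpha_nu+(1-\alpha_n)S(s_n)x_n\tag{1.4}$$
when $s_n\to0$ and $\alpha_n/s_n\to0$. Necessary and sufficient conditions for (1.4) were given by Akiyama and Suzuki [1] and, for uniformly asymptotically regular semigroups, by López Acedo and Suzuki [11]. One step of (1.4), however, requires solving a fixed point equation. Suzuki [19] also showed that two incommensurable times determine $\operatorname{Fix}(\Gamma)$, and derived explicit schemes from this.

These convergence results concern particular iterations. We determine the times for which (1.2) can be solved by any deterministic method at all. Under assumptions (C1)–(C3) below, which are weaker than those of [2], we prove the following.

1. A modification of (1.3) that stores one more vector, and still uses one mean per iteration, converges strongly to $\tilde x$ if $\sum s_n=\infty$. If all orbits are Lipschitz, it can be run with any $s_n>0$ (Theorem 4.1 and Remark 3.1).
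2. If $\dim H=\infty$ and $\sum s_n<\infty$, every deterministic method fails on some problem. This holds even if in round $n$ the method sees finitely many whole trajectories on $[0,s_n]$, computed in parallel, and need only converge weakly to some point of $\Omega$ (Theorem 5.1).
3. If $\dim H=\infty$ and the means are replaced by single evaluations $S(s_n)$ at bounded times, the exact condition is $\sum\operatorname{dist}(s_n,\tau\mathbb Z)=\infty$ for all $\tau>0$ (Theorem 5.2).

Several ingredients have precedents. The contrast between divergence of $\sum s_n^2$ and of $\sum s_n$ parallels that between ordinary and ergodic convergence of products of resolvents [4]. Recovering a resolvent from short-time steps is the idea behind nonlinear product formulas [5]. Our coupling of two sequences resembles elastic averaging [23], and normalized steps are classical in subgradient methods [15]. The lower bound combines a resisting oracle [13] with the non-uniqueness of boundary conditions for translations on an interval [16].

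## 2. PRELIMINARIES

An operator $B$ is pseudomonotone on $H$ if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$ for all $x,y\in H$. We use the standard properties of the metric projection $P_C$ and write $t_+=\max\{t,0\}$. Every nonexpansive $T$ satisfies
$$\langle (x-Tx)-(y-Ty),x-y\rangle\ge\tfrac12\|(x-Tx)-(y-Ty)\|^2.\tag{2.1}$$

**Lemma 2.1.** [8] *If $B$ is continuous and pseudomonotone, then $x\in VI(C,B)$ if and only if $x\in C$ and $\langle Bv,v-x\rangle\ge0$ for all $v\in C$. In particular, $VI(C,B)$ is closed and convex.*

**Lemma 2.2.** *Let $T_n$ be nonexpansive. If $x_n\rightharpoonup x$, $x_n-T_nx_n\to0$ and $T_nx\to x'$, then $x'=x$.*

*Proof.* We have $\|x_n-x'\|\le\|x_n-x\|+o(1)$, so Opial's property [14] applies. □

**Lemma 2.3.** [22] *Let $v_j\ge0$ and $v_{j+1}\le(1-\sigma_j)v_j+\sigma_j\varphi_j$ for large $j$, where $\sigma_j\in(0,1)$, $\sum\sigma_j=\infty$ and $\limsup\varphi_j\le0$. Then $v_j\to0$.*

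**Lemma 2.4.** [3, Chapters II–IV] *Let $\{S(t)\}$ be a nonexpansive semigroup on a nonempty closed convex set $D\subset H$. There is a maximal monotone operator $A$ with $\overline{\operatorname{dom}A}=D$ and the following properties, where $A^\circ q$ is the element of least norm of $Aq$.*

(i) *A point $q\in D$ lies in $\operatorname{dom}A$ if and only if its orbit is Lipschitz. In that case $\|q-S(t)q\|\le t\|A^\circ q\|$, and $(q-S(t)q)/t\to A^\circ q$ as $t\downarrow0$.*

(ii) *For $x\in D$, $(I+\lambda A)^{-1}x\to x$ as $\lambda\downarrow0$.*

(iii) *If the convex hull of $\operatorname{dom}A$ has nonempty interior, then $\operatorname{int}\operatorname{dom}A=\operatorname{int}D$, and $A$ is bounded near each point of this set.*

A dense convex subset of a finite-dimensional space is the whole space. Hence, by (i) and (iii), all orbits of $\Gamma$ are Lipschitz when $\dim H<\infty$.

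**Lemma 2.5.** *In the setting of Lemma 2.4, suppose that $x\in D$ is not a common fixed point. Then there is $q\in D$ such that $e=\lim_{t\downarrow0}(q-S(t)q)/t$ exists and $\langle e,x-q\rangle>0$.*

*Proof.* The common fixed point set is closed, so by (ii) it does not contain $q=(I+\lambda A)^{-1}x$ for small $\lambda>0$. By (i), $e=A^\circ q\ne0$. The vector $e$ is the projection of $0$ onto the closed convex set $Aq$, which contains $(x-q)/\lambda$. Therefore $\langle e,x-q\rangle\ge\lambda\|e\|^2>0$. □

**Lemma 2.6.** *Let $\operatorname{Fix}(\Gamma)\neq\emptyset$ and $s:=\inf s_n>0$. If $x_n\rightharpoonup x$ and $x_n-M_{s_n}x_n\to0$, then $x\in\operatorname{Fix}(\Gamma)$.*

*Proof.* Take $p\in\operatorname{Fix}(\Gamma)$ and put $\phi_n(t)=\|x_n-S(t)x_n\|$. By (2.1),
$$\frac1{s_n}\int_0^{s_n}\phi_n(t)^2dt\le2\langle x_n-M_{s_n}x_n,x_n-p\rangle\to0.$$
For $0\le r\le s/2$, average the inequality $\phi_n(r)\le\phi_n(t)+\phi_n(t+r)$ over $t\in[0,s_n/2]$. This gives $\phi_n(r)\le\frac4{s_n}\int_0^{s_n}\phi_n(t)\,dt\to0$. By Lemma 2.2, $S(r)x=x$ for $r\le s/2$, and hence for all $r\geq 0$. □

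## 3. THE PROPOSED METHOD AND ITS PROPERTIES

Let $g:H\to H$ be a contraction with constant $\varpi\in[0,1)$. We make the following assumptions.

**(C1)** $C$ is nonempty, closed and convex, and $B$ is pseudomonotone on $H$ and uniformly continuous on bounded sets.

**(C2)** If $z_n\in C$, $z_n\rightharpoonup z$ and $Bz_n\to0$, then $z\in VI(C,B)$.

**(C3)** $\Omega\ne\emptyset$.

Condition (C2) holds if $B$ is sequentially weakly continuous on $C$, since then $Bz=0$. By Lemma 2.1, it also holds for every continuous monotone $B$. The set $\Omega$ is closed and convex, so there is a unique $\tilde x$ with $\tilde x=P_\Omega[g(\tilde x)]$.

The parameters are nonnegative sequences such that

(a) $h_n\in(0,1]$, $\delta_n=h_n/3$, $\alpha_n\in(0,1/3]$ and $\sum\alpha_n=\infty$;

(b) $\{\ell_n\}$ is positive and nonincreasing, $\ell_n\to0$ and $\alpha_n/(h_n\ell_n^2)\to0$;

(c) $\varepsilon_n/\alpha_n\to0$, $\rho_n\to0$, $\sum\xi_n<\infty$ and $\sum\eta_n^2<\infty$.

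The semigroup enters through nonexpansive mappings $T_n:H\to H$ that fix every point of $\operatorname{Fix}(\Gamma)$. We consider four regimes. The first two concern means, and the last two will serve for single evaluations.

**(R1)** $T_n=M_{s_n}$ with $s_n>0$, $\eta_n=0$ and $h_n=\min\{1,s_n\}$.

**(R2)** All orbits of $\Gamma$ are Lipschitz, $T_n=M_{s_n}$ with $s_n>0$, and $h_n=\min\{1,s_n+\eta_n\}$.

**(R3)** $T_n=S(s_n)$, where $s_n\to t^*\in[0,\infty)$ and the numbers $s_n-t^*$ are all positive or all negative; $\eta_n=0$ and $h_n=\min\{1,|s_n-t^*|\}$.

**(R4)** $T_n$ converges pointwise to a mapping $T$ with $\operatorname{Fix}(T)=\operatorname{Fix}(\Gamma)$; $\eta_n=0$ and $h_n=1$.

**Algorithm 3.1.**

**Step 0.** Choose $\chi\in(0,1)$, $\gamma\in(0,2)$, $\lambda_1\ge\ell_1$ and $x_0,x_1,w_1\in H$. Set $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$. Compute
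$$a_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n=P_C[a_n-\lambda_nBa_n].$$

**Step 2.** Compute $u_n=P_{Q_n}[a_n-\gamma\zeta_nd_n]$, where
$$Q_n=\{x\in H:\langle a_n-\lambda_nBa_n-z_n,x-z_n\rangle\le0\},$$
$$d_n=a_n-z_n-\lambda_n(Ba_n-Bz_n),\qquad\zeta_n=\frac{\langle a_n-z_n,d_n\rangle_+}{\|d_n\|^2},$$
and $\zeta_n=0$ if $d_n=0$.

**Step 3.** Compute
$$r_n=w_n-T_nw_n,\qquad\kappa_n=\max\Big\{\frac12,\frac{\eta_n}{\|r_n\|}\Big\},\qquad y_n=w_n-\kappa_nr_n,$$
with $\kappa_n=1/2$ if $r_n=0$.

**Step 4.** Compute
$$\begin{aligned}x_{n+1}&=\alpha_ng(x_n)+(1-\alpha_n-2\delta_n)x_n+\delta_nu_n+\delta_ny_n,\\ w_{n+1}&=(1-\delta_n)y_n+\delta_nx_n,\end{aligned}\tag{3.1}$$
and
$$\lambda_{n+1}=\max\Big\{\ell_{n+1},\ \min\Big\{\frac{(\chi+\rho_n)\|a_n-z_n\|}{\|Ba_n-Bz_n\|},\ \lambda_n+\xi_n\Big\}\Big\},\tag{3.2}$$
where the quotient is $+\infty$ if $Ba_n=Bz_n$. Increase $n$ by one and return to Step 1.

**Remark 3.1.** Conditions (a) and (b) can be met exactly when $\sum h_n=\infty$. Necessity follows from $\alpha_n=o(h_n)$. Conversely, put $t_n=h_1+\dots+h_n$ and take
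$$\alpha_n=\frac{h_n}{3t_n},\qquad\ell_n=t_n^{-1/3}.$$
Then $\sum\alpha_n=\infty$ by the Abel–Dini theorem. Thus (R1) is available whenever $\sum s_n=\infty$. For Lipschitz orbits, (R2) with $\eta_n=1/n$ is available for all $s_n>0$.

More generally, any $\alpha_n=o(h_n)$ satisfying (a) is admissible, with $\ell_n=\sup_{k\ge n}(\alpha_k/h_k)^{1/3}$. In (R3) with $t^*=0$, the requirement $\alpha_n=o(h_n)$ is Suzuki's condition for (1.4).

**Remark 3.2.** By (3.2), $\ell_{n+1}\le\lambda_{n+1}\le\lambda_n+\xi_n$. Hence $\lambda_n$ converges to some $\lambda\ge0$. We do not need $\lambda>0$.

Until the end of Section 4 we assume (C1)–(C3), (a)–(c) and one of (R1)–(R4). The letters $K$ and $c$ denote positive constants that do not depend on the iteration index and may change from line to line.

**Lemma 3.1.** *For $p\in\Omega$ and all $n$,*
$$\|u_n-p\|^2\le\|a_n-p\|^2-\frac{\gamma(2-\gamma)}9\big(\|a_n-u_n\|^2+\zeta_n^2\|d_n\|^2\big),\tag{3.3}$$
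$$\|y_n-p\|^2\le\|w_n-p\|^2-\tfrac14\|r_n\|^2+\eta_n^2.\tag{3.4}$$

*Proof.* Pseudomonotonicity gives $\langle Bz_n,z_n-p\rangle\ge0$, and the projection inequality gives $p\in Q_n$. Together these yield $\langle d_n,z_n-p\rangle\ge0$, so $\zeta_n\langle d_n,a_n-p\rangle\ge\zeta_n^2\|d_n\|^2$. With $a_n'=a_n-\gamma\zeta_nd_n$ we obtain
$$\|u_n-p\|^2\le\|a_n'-p\|^2-\|a'_n-u_n\|^2\le\|a_n-p\|^2-\gamma(2-\gamma)\zeta_n^2\|d_n\|^2-\|a'_n-u_n\|^2.$$
Since $\|a_n-u_n\|^2\le2\|a_n'-u_n\|^2+8\zeta_n^2\|d_n\|^2$, inequality (3.3) follows.

By (2.1), $2\langle r_n,w_n-p\rangle\ge\|r_n\|^2$. Hence
$$\|y_n-p\|^2\le\|w_n-p\|^2-\kappa_n\|r_n\|^2+\kappa_n^2\|r_n\|^2.$$
Now use $\kappa_n\ge1/2$ and $\kappa_n^2\|r_n\|^2\le\frac14\|r_n\|^2+\eta_n^2$. □

**Lemma 3.2.** *The sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$, $\{a_n\}$, $\{u_n\}$, $\{z_n\}$, $\{Ba_n\}$ and $\{Bz_n\}$ are bounded.*

*Proof.* Fix $p\in\Omega$ and put
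$$m_n=\max\Big\{\|x_n-p\|,\ \|w_n-p\|,\ \frac{\|g(p)-p\|+\sup_k\varepsilon_k/\alpha_k}{1-\varpi}\Big\},\qquad m_n'=(m_n^2+\eta_n^2)^{1/2}.$$
Lemma 3.1 gives $\|y_n-p\|\le m_n'$ and $\|u_n-p\|\le m_n'+\varepsilon_n$. Thus $\|w_{n+1}-p\|\le m_n'$ and
$$\|x_{n+1}-p\|\le\big(1-(1-\varpi)\alpha_n\big)m_n'+\alpha_n\|g(p)-p\|+\varepsilon_n\le m_n'.$$
So $m_{n+1}^2\le m_n^2+\eta_n^2$, and the first five sequences are bounded. An operator that is uniformly continuous on a ball is bounded on it. Since $\{\lambda_n\}$ is bounded, the remaining assertions follow. □

The next proof treats vanishing step sizes by the observation in [21, Lemma 4.3]. Its last part is a standard perturbation argument; see [20].

**Lemma 3.3.** *If $a_n\rightharpoonup\hat x$ and $\zeta_n\|d_n\|/\lambda_n\to0$ along a subsequence, then $\hat x\in VI(C,B)$.*

*Proof.* Put $\chi'=(1+\chi)/2$, and call $n$ regular if $\lambda_n\|Ba_n-Bz_n\|\le\chi'\|a_n-z_n\|$. For regular $n$ we have $\langle a_n-z_n,d_n\rangle\ge(1-\chi')\|a_n-z_n\|^2$ and $\|d_n\|\le(1+\chi')\|a_n-z_n\|$. Therefore
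$$\|a_n-z_n\|\le\frac{1+\chi'}{1-\chi'}\,\zeta_n\|d_n\|.$$

If $\lambda>0$, then $\lambda_{n+1}>\ell_{n+1}$ for large $n$, and $(\chi+\rho_n)\lambda_n/\lambda_{n+1}\to\chi$. By (3.2), all large $n$ are regular. If $\lambda=0$, note that the irregular indices satisfy
$$\frac{\|a_n-z_n\|}{\lambda_n}<\frac{\|Ba_n-Bz_n\|}{\chi'}.$$
The right side is bounded, so $a_n-z_n\to0$ along these indices. By uniform continuity, the right side then tends to zero.

In both cases $\|a_n-z_n\|/\lambda_n\to0$ along the given subsequence. Along it, $z_n\rightharpoonup\hat x\in C$ and $Ba_n-Bz_n\to0$. The projection inequality now gives
$$\liminf\langle Bz_n,v-z_n\rangle\ge0,\quad\forall v\in C.$$
If $\liminf\|Bz_n\|=0$, apply (C2). Otherwise, for $v\in C$, the points
$$v_n=v+\langle Bz_n,z_n-v\rangle_+\frac{Bz_n}{\|Bz_n\|^2}$$
converge to $v$ and satisfy $\langle Bz_n,v_n-z_n\rangle\ge0$. Hence $\langle Bv_n,v_n-z_n\rangle\ge0$, and in the limit $\langle Bv,v-\hat x\rangle\ge0$. Lemma 2.1 completes the proof. □

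## 4. CONVERGENCE ANALYSIS

Define
$$V_n=\|x_n-\tilde x\|^2+\|w_n-\tilde x\|^2+\sum_{k\ge n}\eta_k^2,$$
$$\Delta_n=\|r_n\|^2+h_n\big(\|x_n-y_n\|^2+\|a_n-u_n\|^2+\zeta_n^2\|d_n\|^2\big).$$

**Lemma 4.1.** *For all $n$,*
$$V_{n+1}\le V_n-c\Delta_n+\alpha_n\psi_n,\tag{4.1}$$
*where $\{\psi_n\}$ is the bounded sequence*
$$\psi_n=2\langle g(\tilde x)-\tilde x,x_{n+1}-\tilde x\rangle-(1-\varpi)\|x_n-\tilde x\|^2+K\varepsilon_n/\alpha_n.$$

*Proof.* By (3.1), convexity, and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$,
$$\begin{aligned}\|x_{n+1}-\tilde x\|^2\le{}&\big(1-(1-\varpi)\alpha_n-2\delta_n\big)\|x_n-\tilde x\|^2+\delta_n\|u_n-\tilde x\|^2+\delta_n\|y_n-\tilde x\|^2\\&+2\alpha_n\langle g(\tilde x)-\tilde x,x_{n+1}-\tilde x\rangle.\end{aligned}$$
Also
$$\|w_{n+1}-\tilde x\|^2=(1-\delta_n)\|y_n-\tilde x\|^2+\delta_n\|x_n-\tilde x\|^2-\delta_n(1-\delta_n)\|x_n-y_n\|^2.$$
Add these relations. Then use (3.3), (3.4), $\|a_n-\tilde x\|^2\le\|x_n-\tilde x\|^2+K\varepsilon_n$ and $\delta_n(1-\delta_n)\ge2h_n/9$. □

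For short times, $\|r_n\|^2$ may be of order $s_n^2$, which is too small to outweigh $\alpha_n$. The next lemma finds a decrease of order $h_n$ by measuring the distance to a suitable point that is not a solution.

**Lemma 4.2.** *Assume (R1), (R2) or (R3). Let $\hat x\notin\operatorname{Fix}(\Gamma)$, and in (R3) suppose that $S(t^*)\hat x=\hat x$. There are $q,e\in H$ and $b,\epsilon>0$ such that $\langle e,\hat x-q\rangle=2b$ and, whenever $h_n+\|r_n\|\le\epsilon$,*
$$\|y_n-q\|^2-\|w_n-q\|^2\le\begin{cases}-c\,h_n&\text{if }\langle e,w_n-q\rangle\ge b,\\ K h_n&\text{in all cases.}\end{cases}\tag{4.2}$$

*Proof.* In (R1) and (R2), apply Lemma 2.5 to $\hat x$ with $D=H$, and put $\sigma_n=s_n/2$.

In (R3), put $\sigma_n=|s_n-t^*|$ and $D=\operatorname{Fix}(S(t^*))$. This set is closed, convex and invariant under $\Gamma$. If $s_n>t^*$, let $S'(t)=S(t)|_D$. If $s_n<t^*$, let $S'(t)=S(kt^*-t)|_D$, which does not depend on the integer $k\ge t/t^*$. In either case $S'$ is a nonexpansive semigroup on $D$ with common fixed point set $\operatorname{Fix}(\Gamma)$, and $T_n=S'(\sigma_n)$ on $D$. Apply Lemma 2.5 to $S'$ and $\hat x$.

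In all three regimes we obtain $q$ and $e$ with $2b:=\langle e,\hat x-q\rangle>0$ and
$$r_n':=q-T_nq=\sigma_n\big(e+o(1)\big)\quad\text{as }\sigma_n\to0.$$
Since $\{w_n\}$ is bounded, we can choose $\epsilon<1$ so small that $h_n\le\epsilon$ implies
$$\|r_n'\|\le K\sigma_n,\qquad\text{and}\qquad\langle r_n',w_n-q\rangle\ge\tfrac b2\sigma_n\ \text{ if }\ \langle e,w_n-q\rangle\ge b.\tag{4.3}$$
Put $\pi_n=\langle r_n,w_n-q\rangle$. By Step 3 and (2.1),
$$\|y_n-q\|^2-\|w_n-q\|^2=-2\kappa_n\pi_n+\kappa_n^2\|r_n\|^2,\tag{4.4}$$
$$\pi_n\ge\langle r_n',w_n-q\rangle+\tfrac12\|r_n-r_n'\|^2.\tag{4.5}$$

If $\kappa_n=1/2$, the inequality $\frac14\|r_n\|^2\le\frac12\|r_n-r'_n\|^2+\frac12\|r_n'\|^2$ shows that (4.4) is at most
$$-\langle r_n',w_n-q\rangle+\tfrac12\|r_n'\|^2.$$
In (R1) and (R3) we always have $\kappa_n=1/2$, and $\sigma_n\in\{h_n/2,h_n\}$. After decreasing $\epsilon$, (4.3) therefore gives (4.2) in these regimes.

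In (R2), the same estimate gives the second bound in (4.2) when $\kappa_n=1/2$. When $\kappa_n>1/2$, that bound follows from $\|y_n-w_n\|=\eta_n\le h_n$.

It remains to prove the first bound in (R2). Let $\langle e,w_n-q\rangle\ge b$. By (4.3) and (4.5), $\pi_n\ge b\sigma_n/2>0$, so $r_n\ne0$. By Lemma 2.4, $\operatorname{dom}A=H$, and there is $R>0$ such that $\|q'-T_nq'\|\le K\sigma_n$ whenever $\|q'-q\|\le R$. For $q'=q+Rr_n/\|r_n\|$, inequality (2.1) yields
$$\pi_n-R\|r_n\|=\langle r_n,w_n-q'\rangle\ge\langle q'-T_nq',w_n-q'\rangle\ge-K\sigma_n\ge-\frac{2K}b\pi_n.$$
Thus $\pi_n\ge c_1\|r_n\|$, where $c_1>0$ depends on neither $n$ nor $\epsilon$. Take $\epsilon\le c_1$. Then $\kappa_n\|r_n\|=\max\{\|r_n\|/2,\eta_n\}\le c_1$, so $\kappa_n^2\|r_n\|^2\le\kappa_n\pi_n$. Hence (4.4) is at most
$$-\kappa_n\pi_n\le-\max\{bs_n/8,\ c_1\eta_n\}\le-c\,h_n.\qquad\square$$

Since $\sum h_n=\infty$ and $h_n\le1$, we can split the positive integers into consecutive blocks $I_j=\{N_j,\dots,N_{j+1}-1\}$ with
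$$1\le\sum_{n\in I_j}h_n<2.$$
Put $x^j=x_{N_j}$ and $\bar\alpha_j=\sum_{n\in I_j}\alpha_n$. By (a) and (b), $\bar\alpha_j\to0$ and $\sum\bar\alpha_j=\infty$.

**Lemma 4.3.** *Suppose that $\sum_{n\in I_j}\Delta_n\le K\bar\alpha_j$ and $x^j\rightharpoonup\hat x$ along a subsequence of blocks. Then, along this subsequence,*
$$\max_{N_j\le n\le N_{j+1}}\|x_n-x^j\|\to0,\qquad\sum_{n\in I_j}h_n\|w_n-x^j\|^2\to0.\tag{4.6}$$
*Moreover, $\hat x\in\Omega$.*

*Proof.* All limits are taken along the subsequence. By (3.1),
$$\|x_{n+1}-x_n\|\le K\alpha_n+h_n\big(\|u_n-a_n\|+\|y_n-x_n\|\big).$$
By the Cauchy–Schwarz inequality, the sum of the right side over $I_j$ tends to zero. This proves the first limit. The second follows from the first, because $\sum_{I_j}h_n\|x_n-y_n\|^2\to0$ and $\|y_n-w_n\|\le\|r_n\|/2+\eta_n\to0$ uniformly on $I_j$.

Since $\sum_{I_j}h_n\zeta_n^2\|d_n\|^2\le K\sum_{I_j}\alpha_n$, each of our blocks contains an index with $\zeta_n^2\|d_n\|^2\le K\alpha_n/h_n$. Along these indices $a_n\rightharpoonup\hat x$, and $\zeta_n\|d_n\|/\lambda_n\to0$ by (b) and $\lambda_n\ge\ell_n$. Lemma 3.3 gives $\hat x\in VI(C,B)$.

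To prove that $\hat x\in\operatorname{Fix}(\Gamma)$, we distinguish two cases.

*Case 1: $\max_{I_j}h_n\not\to0$.* This cannot occur in (R3). Along a further subsequence there are $n_j\in I_j$ with $\inf_jh_{n_j}>0$. By (4.6), $w_{n_j}\rightharpoonup\hat x$, and we know that $r_{n_j}\to0$. In (R1) and (R2) we have $\liminf s_{n_j}>0$, so Lemma 2.6 applies. In (R4), Lemma 2.2 gives $T\hat x=\hat x$.

*Case 2: $\max_{I_j}h_n\to0$.* This cannot occur in (R4). Choose positive numbers $\epsilon_j\to0$ with $\sum_{I_j}h_n\|w_n-x^j\|^2\le\epsilon_j^3$, and let
$$G_j=\{n\in I_j:\|w_n-x^j\|\le\epsilon_j\}.$$
Then $\sum_{I_j\setminus G_j}h_n\le\epsilon_j$, so $G_j\neq\emptyset$ for large $j$. In (R3), Lemma 2.2 applied along indices from $G_j$ shows that $S(t^*)\hat x=\hat x$.

Suppose that $\hat x\notin\operatorname{Fix}(\Gamma)$, and take $q,e,b$ from Lemma 4.2. For large $j$, inequality (4.2) applies throughout $I_j$, and $\langle e,w_n-q\rangle\ge b$ for all $n\in G_j$. Furthermore, (3.1) gives
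$$\|w_{n+1}-q\|^2\le\|y_n-q\|^2+Kh_n\|x_n-y_n\|.$$
Let $m$ and $m'$ be the first and last elements of $G_j$. Summing over $m\le n<m'$, we obtain
$$\|w_{m'}-q\|^2-\|w_m-q\|^2\le-c\Big(1-\epsilon_j-\max_{I_j}h_n\Big)+K\epsilon_j+K\sum_{n\in I_j}h_n\|x_n-y_n\|.$$
The right side tends to $-c<0$. The left side tends to zero, since $\|w_m-w_{m'}\|\le2\epsilon_j$. This is a contradiction. □

**Theorem 4.1.** *Assume (C1)–(C3), (a)–(c), and one of (R1)–(R4). Then the sequences $\{x_n\}$ and $\{w_n\}$ generated by Algorithm 3.1 converge strongly to $\tilde x=P_\Omega[g(\tilde x)]$.*

*Proof.* Put $\nu=(1-\varpi)/2$, and define $\varphi_j$ by
$$V_{N_{j+1}}=(1-\nu\bar\alpha_j)V_{N_j}+\nu\bar\alpha_j\varphi_j.\tag{4.7}$$
Summing (4.1) over $I_j$ gives
$$\nu\varphi_j\le\nu V_{N_j}+\max_{n\in I_j}\psi_n-\frac c{\bar\alpha_j}\sum_{n\in I_j}\Delta_n.\tag{4.8}$$

We claim that $\limsup\varphi_j\le0$. Otherwise there is a subsequence along which $\inf\varphi_j>0$ and $x^j\rightharpoonup\hat x$ for some $\hat x$. Since $V_n$ and $\psi_n$ are bounded, (4.8) shows that Lemma 4.3 applies. Thus $\hat x\in\Omega$, and so $\langle g(\tilde x)-\tilde x,\hat x-\tilde x\rangle\le0$. Together with (4.6), this gives
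$$\max_{n\in I_j}\psi_n\le-2\nu\|x^j-\tilde x\|^2+o(1).\tag{4.9}$$
By (4.6), there are $n_j\in I_j$ with $w_{n_j}-x^j\to0$. Hence $V_{n_j}=2\|x^j-\tilde x\|^2+o(1)$. As $\varphi_j>0$, relations (4.7) and (4.1) yield
$$(1-\nu\bar\alpha_j)V_{N_j}\le V_{N_{j+1}}\le V_{n_j}+K\bar\alpha_j.$$
Therefore $V_{N_j}\le2\|x^j-\tilde x\|^2+o(1)$. Inserting this and (4.9) in (4.8), we get $\varphi_j\le o(1)$ along the subsequence, a contradiction.

Lemma 2.3 now gives $V_{N_j}\to0$. By (4.1), $V_n\le V_{N_j}+K\bar\alpha_j$ for $n\in I_j$. Hence $V_n\to0$. □

## 5. EXAMPLES AND OPTIMALITY

We compare Algorithm 3.1 first with scheme (1.3) and then with arbitrary deterministic methods. Both comparisons are analytic.

**Example 5.1.** Let $H=\mathbb C\cong\mathbb R^2$, $C=\mathbb R$, $B=0$, $g\equiv1$ and $S(t)x=e^{it}x$. Then $\Omega=\{0\}$. Run (1.3) with any parameters allowed in [2]. In particular, $\alpha_n+\beta_n+\delta_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\gamma\in(0,2)$ and $|a_n-x_n|=o(\alpha_n)$. We omit the stopping test $z_n=a_n$ of [2], which certifies only (1.1). We show that $x_n\not\to0$ if $\sum s_n^2<\infty$.

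Here $z_n=\operatorname{Re}a_n$ and $d_n=i\operatorname{Im}a_n$. Consequently
$$\operatorname{Re}u_n=\operatorname{Re}a_n,\qquad|\operatorname{Im}u_n|\le|1-\gamma|\,|\operatorname{Im}a_n|.$$
For large $n$ we also have $v_n=m_nu_n$, with $|m_n|\le1$, $|1-\operatorname{Re}m_n|\le s_n^2$ and $|\operatorname{Im}m_n|\le s_n$. Suppose that $x_n\to0$. Then
$$|x_{n+1}|^2\le|x_n|^2+K\alpha_n-\gamma(2-\gamma)\delta_n|\operatorname{Im}a_n|^2,\tag{5.1}$$
$$\operatorname{Re}(x_{n+1}-x_n)=\alpha_n(1+o(1))+O(s_n^2)+O(\delta_ns_n|\operatorname{Im}a_n|).\tag{5.2}$$
Take integer intervals $E_j$ with $\min E_j\to\infty$ and $1\le\sum_{E_j}\alpha_n\le2$. By (5.1), the sums $\sum_{E_j}\delta_n|\operatorname{Im}a_n|^2$ are bounded. Summing (5.2) over $E_j$ and using the Cauchy–Schwarz inequality gives $o(1)\ge1-o(1)$, which is impossible.

Thus (1.3) fails for $s_n=1/n$, whatever its admissible parameters. With the same times, Algorithm 3.1 solves every problem satisfying (C1)–(C3).

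We now define the class of competing methods. Let $W_n\subset[0,\infty)$ be nonempty sets. A *deterministic method with observation sets $W_n$* proceeds in rounds. In round $n$ it

- makes finitely many evaluations of $B$, $P_C$ and $g$;
- submits one finite set $F_n\subset H$ and receives $S(t)w$ for all $w\in F_n$ and $t\in W_n$;
- outputs a point $x_n\in H$.

Each of its choices is an arbitrary function of the information received so far. Memory and computation are unrestricted, and no linear span condition is imposed. With any fixed rule for $\theta_n$, both (1.3) and Algorithm 3.1 with $T_n=M_{s_n}$ are such methods for $W_n=[0,s_n]$.

**Theorem 5.1.** *Let $\dim H=\infty$. Consider a deterministic method in one of the following situations.*

(i) *The sets $W_n$ are prescribed, and $\sum_n\sup_{t\in W_n}\operatorname{dist}(t,\tau\mathbb Z)<\infty$ for some $\tau>0$.*

(ii) *$W_n=[0,s_n]$, where the method chooses $s_n$ adaptively, subject to a fixed finite bound on $\sum s_n$.*

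*Then there are a continuous affine monotone operator $B$ and a strongly continuous group of linear isometries such that, with $C=H$, the set $\Omega$ is nonempty and $\{x_n\}$ does not converge weakly to any point of $\Omega$.*

*Proof.* We construct two problems that give the same answer to every query and have disjoint solution sets. The contraction $g$ is arbitrary and is the same for both.

In case (i), put $\omega_n=\sup_{t\in W_n}\operatorname{dist}(t,\tau\mathbb Z)$, and choose $N$ with
$$L_N:=\tau/4-\sum_{n>N}\omega_n>0.$$
For $t\in W_n$ with $n>N$, let $t'$ be $t$ minus the nearest multiple of $\tau$. In case (ii), put $N=0$, $L_0=1$, $\omega_n=s_n$ and $t'=t$. In both cases set $L_n=L_{n-1}+\omega_n$ for $n>N$, and
$$X_n=L^2\big((-L_n,L_n);\mathbb R^2\big),\quad n\ge N.$$
Extending functions by zero, we regard $X_{n-1}$ as a subspace of $X_n$.

*Rounds $n\le N$.* Answer every semigroup query by $S(t)w=w$. Fix a unit vector $e_0$. At the $k$-th evaluation of $B$, say at $v$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points queried so far, including $v$. Answer with
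$$B_kv=(\langle v,e_0\rangle-1)e_0+\sum_{i=1}^k\langle v,e_i-e_{i-1}\rangle(e_i-e_{i-1}).$$

*Definition of $B$.* Let $m\ge0$ be the number of these evaluations. Let $E$ be the finite-dimensional span of $e_0,\dots,e_m$ and all points queried in the first $N$ rounds. Choose a linear isometry $J:X_N\to E^\perp$ whose range has infinite codimension. Put $\kappa=(2L_N)^{-1/2}$, and let $e_{m+1}$ be the image of the constant function $\kappa(1,0)\in X_N$. This is a unit vector.

Define $B=B_{m+1}$, and use it for all later evaluations. It agrees with the earlier answers, because the $k$-th query is orthogonal to $e_k,\dots,e_{m+1}$. It is the gradient of the convex function
$$\tfrac12(\langle v,e_0\rangle-1)^2+\tfrac12\sum_{i=1}^{m+1}\langle v,e_i-e_{i-1}\rangle^2.$$
Hence $B$ is monotone, and
$$VI(H,B)=\{v:\langle v,e_i\rangle=1,\ 0\le i\le m+1\}.\tag{5.3}$$

*Rounds $n>N$.* After $F_n$ has been submitted, extend $J$ isometrically to $X_n$. Do this by mapping $X_n\ominus X_{n-1}$ into the orthogonal complement of
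$$E\cup JX_{n-1}\cup F_{N+1}\cup\dots\cup F_n,$$
leaving an infinite-dimensional part of that complement unused. This is possible because $X_n$ is separable and the complement is infinite-dimensional.

Write each $w\in F_n$ as $w=Jf+w'$, with $f\in X_{n-1}$ and $w'\perp JX_{n-1}$. For $t\in W_n$, answer
$$J\big(f(\cdot-t')\big)+w'.\tag{5.4}$$
This is defined because $|t'|\le\omega_n$. By construction, $w'$ is also orthogonal to $JX_k$ for all $k\ge n$.

*The two groups.* The limit $L=\lim L_n$ is finite, and $L=\tau/4$ in case (i). The union of the spaces $X_n$ is dense in $X=L^2((-L,L);\mathbb R^2)$, so $J$ extends to an isometry $X\to E^\perp$.

Consider the reflections $\Theta^\pm(a,b)=\pm(b,a)$ of $\mathbb R^2$. For $f\in X$, define $U^\pm(t)f$ as follows: extend $f$ to $\mathbb R$ by the rule $f(x+2L)=\Theta^\pm f(x)$, translate by $t$, and restrict to $(-L,L)$. These are strongly continuous groups of linear isometries, with $U^\pm(4L)=I$. Their fixed vectors are the constant multiples of $(1,\pm1)$. Put
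$$S^\pm(t)=JU^\pm(t)J^*+(I-JJ^*).$$
Both groups act as the identity on $E$, so they agree with the answers of the first $N$ rounds. Let $n>N$, $f\in X_{n-1}$ and $t\in W_n$. Then $U^\pm(t)=U^\pm(t')$, and translation by $t'$ does not move the support of $f$ across $\pm L$. Hence $U^\pm(t)f=f(\cdot-t')$, and both groups agree with (5.4).

The method therefore outputs the same sequence $\{x_n\}$ on the two problems. By (5.3), their solution sets are
$$\Omega^\pm=\{v:\ \langle v,e_i\rangle=1\text{ for }0\le i\le m,\ \ J^*v\equiv\kappa(1,\pm1)\}.$$
These sets are nonempty, since $e_0,\dots,e_m$ are orthogonal to $JX$, and they are disjoint. A weak limit of $\{x_n\}$ cannot belong to both. □

Call $\{W_n\}$ *sufficient for $H$* if some deterministic method with these observation sets converges weakly to a point of $\Omega$ on every problem in $H$ satisfying (C1)–(C3).

**Theorem 5.2.**

(i) *Let $s_n>0$. The sets $W_n=[0,s_n]$ are sufficient for $H$ if and only if*
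$$\dim H<\infty\quad\text{or}\quad\sum_{n=1}^\infty s_n=\infty.$$

(ii) *Let $\dim H=\infty$, and let $\{s_n\}\subset[0,\infty)$ be bounded. The sets $W_n=\{s_n\}$ are sufficient for $H$ if and only if*
$$\sum_{n=1}^\infty\operatorname{dist}(s_n,\tau\mathbb Z)=\infty\quad\text{for every }\tau>0.\tag{5.5}$$

*Whenever the relevant condition holds, Algorithm 3.1 gives strong convergence to $P_\Omega[g(\tilde x)]$, with parameters and a schedule that depend only on $\{s_n\}$. It uses one mean per round in* (i), *and at most one evaluation of the semigroup per round in* (ii).

*Proof.* The problems in Theorem 5.1 satisfy (C1)–(C3). Both necessity statements therefore follow from Theorem 5.1(i).

For sufficiency in (i), apply Theorem 4.1 with the parameters of Remark 3.1. If $\sum s_n=\infty$, use (R1). Otherwise $\dim H<\infty$, all orbits are Lipschitz, and we use (R2) with $\eta_n=1/n$.

For sufficiency in (ii), let $\Lambda$ be the compact set of cluster points of $\{s_n\}$.

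Suppose first that $\Lambda\subset\tau\mathbb Z$ for some $\tau>0$. Then $\Lambda$ is finite, and for large $n$ the point of $\tau\mathbb Z$ nearest to $s_n$ lies in $\Lambda$. By (5.5), some subsequence converges strictly from one side to a point $t^*\in\Lambda$ and satisfies $\sum_k|s_{n_k}-t^*|=\infty$. Run Algorithm 3.1 in regime (R3) during the rounds $n_k$, and repeat the current output in all other rounds.

Suppose now that $\Lambda$ lies in no set $\tau\mathbb Z$. Here we follow the ideas of Bruck [6] and Suzuki [19]. Let $\{\tau_i\}$ be a dense sequence in $\Lambda$, with repetitions allowed. Assign to iteration $k$ a group of $k$ rounds, later than all rounds already assigned, whose times satisfy $|s_{k,i}-\tau_i|\le1/k$ for $1\le i\le k$. These rounds compute $T_kw_k$, where
$$T_k=2^{-k}I+\sum_{i=1}^k2^{-i}S(s_{k,i}).$$
The mappings $T_k$ converge pointwise to $T=\sum_{i\ge1}2^{-i}S(\tau_i)$. If $Tx=x$ and $p\in\operatorname{Fix}(\Gamma)$, then (2.1) gives
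$$\sum_i2^{-i}\|x-S(\tau_i)x\|^2\le2\langle x-Tx,x-p\rangle=0.$$
The set $\{t\in\mathbb R:S(|t|)x=x\}$ is thus a closed subgroup of $\mathbb R$ containing $\Lambda$, so it equals $\mathbb R$. Hence $\operatorname{Fix}(T)=\operatorname{Fix}(\Gamma)$, and Theorem 4.1 applies in regime (R4). □

## 6. CONCLUSIONS

Under (C1)–(C3), Algorithm 3.1 converges strongly without a line search as soon as the total integration time $\sum s_n$ is infinite. The proof in [2] needs $s_n\to\infty$, and the scheme of [2] cannot work for all problems unless $\sum s_n^2=\infty$. In every infinite-dimensional Hilbert space, our condition is necessary for all deterministic methods in the model of Section 5. In finite dimension no condition on the positive times is needed. We have not determined whether randomized methods obey the same lower bound, or whether (5.5) remains sufficient for unbounded evaluation times.
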